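\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{obs}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pri}{\mathsf{priority}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A One-Inequality Analysis of Learning-Augmented Treaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem on learning-augmented Treaps in [Chen-Cao-Stepin-Chen ICML '25]. The theorem concerns scores $w_x$ with bounded sum, and says that the priorities $-\lfloor\log_2\log_2(1/w_x)\rfloor+U(0,1)$ put every item $x$ at expected depth $O(\log(1/w_x))$. We round the scores, walk away from $x$, and keep the running sum of their squares. One inequality bounds the probability of meeting an ancestor by the relative growth of this sum, and it telescopes to the theorem. For scores of sum at most one, the bound is $1+8\log_2(1/w_x)$. The same inequality gives an exponential tail bound.
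\end{abstract}

\section{Introduction}

Since the learned indexes of \citet{Kraska}, much work has asked how a search structure should use predictions about its queries. For binary search trees (BSTs), a natural prediction is a score $w_x$ estimating how often item $x$ is requested, and the goal is to store $x$ at depth $O(\log(1/w_x))$.

Treaps \citep{SA} suit this purpose because their shape is controlled by one priority per item. \citet{LLW} used the predicted frequency as the priority, which works well when frequencies are randomly ordered along the keys but can otherwise produce a path. \citet{CCSC} added a random offset to a coarsely rounded prediction:
\begin{equation}\label{eq:pri}
\pri_x=-\tau_x+\delta_x,\qquad
\tau_x=\Big\lfloor\log_2\log_2\frac1{w_x}\Big\rfloor,\qquad
\delta_x\sim U(0,1)\text{ independently}.
\end{equation}
They call the integer $\tau_x$ the \emph{tier} of $x$. Their main theorem (Theorem~2.4 of that paper) states that these \emph{composite priorities} meet the goal in expectation for all scores with $\|w\|_1=O(1)$.

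Their proof, the simplest we know of in the literature, splits the search path by tier and has four steps. It sets aside the items of negative tier, bounds the size of every other tier, bounds the expected number of ancestors within a tier by harmonic sums, and adds the results in a geometric series. This suggests a question.

\begin{center}
\fbox{\parbox{0.86\linewidth}{Can the whole search path be bounded at once, without analyzing each tier?}}
\end{center}

We show that it can. The new proof keeps two elementary facts from the original: the ancestor criterion for Treaps, and the fact that each of $k$ independent offsets is the largest with probability $1/k$. It replaces the four steps by one inequality that telescopes.

\subsection{Overview}

\paragraph{A Sum of Squares.}
Suppose the scores sum to one. Round each score down to the bottom of its tier, so that passing to the next tier squares the rounded score. Then the squares of all rounded scores smaller than a given one, $r$, add up to at most $r^2$. In a sum of squares, \emph{all lighter tiers together therefore count for at most one item}.

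Now walk away from $x$, adding up these squares. If the next item is an ancestor of $x$ with probability $1/k$, the sum so far comes from $k-1$ items of its own tier and from lighter items. So the new item multiplies the sum by at least $1+1/k\ge2^{1/k}$. The sum starts at $w_x^4$ or more and never exceeds $1$. Hence the ancestor probabilities on one side of $x$ total at most $4\log_2(1/w_x)$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citet{CCSC} for the same priorities and under the same hypotheses, with explicit constants (Section~\ref{sec:main}). The proof relies on no outside result.
\item We record its consequences for static optimality and inaccurate predictions (Section~\ref{sec:static}), concentration (Section~\ref{sec:tail}), and depth in static B-Trees (Section~\ref{sec:btree}). The main proof uses none of these.
\end{itemize}

\subsection{Related Work}

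The closest technique is the analysis of weighted Treaps by \citet{SA}. There, an item of integer weight $v$ receives the maximum of $v$ random numbers as its priority. Item $y$ is then an ancestor of $x$ with probability exactly $v_y/\sum_{z\in[x,y]}v_z$, and these ratios are bounded by telescoping logarithms. We borrow the telescoping from them. What we add is the observation that composite priorities, which do not obey this formula, obey a corresponding inequality when the weights are the squared rounded scores.

Depth logarithmic in the inverse weight is also achieved by nearly optimal BSTs \citep{Mehlhorn}, biased search trees \citep{BST}, and biased zip-zip trees \citep{GGT}. \citet{GSZ} discuss the use of biased structures with predictions. Those are different trees, and their analyses do not cover the priorities~\eqref{eq:pri}. \citet{ZKH} use doubly exponential frequency classes in a skip list and, like \citet{CCSC}, analyze them class by class.

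\section{Learning-Augmented Binary Search Trees}

The items are $[n]=\{1,\dots,n\}$. We write $[x,y]$ for the items between $x$ and $y$ inclusive, in either order.

\begin{definition}[Treap \citep{SA}]
Given distinct priorities, the \emph{Treap} on a set of items has the item of highest priority as its root. Its left and right subtrees are the Treaps on the smaller and the larger items. We let $\depth(x)$ be the number of ancestors of $x$, counting $x$ itself.
\end{definition}

The priorities~\eqref{eq:pri} are distinct with probability one, and a smaller tier always means a higher priority. We need one standard property of Treaps.

\begin{obs}[\citealp{SA}]\label{obs:anc}
Item $y$ is an ancestor of $x$ exactly when $y$ has the highest priority in $[x,y]$.
\end{obs}
\begin{proof}
If $y$ is the root, both statements hold. If another item of $[x,y]$ is the root, both fail. Otherwise $[x,y]$ lies in one subtree of the root, and we use induction.
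\end{proof}

\subsection{Learning-Augmented Treaps}\label{sec:main}

\begin{theorem}[Depth under Composite Priorities]\label{thm:main}
Let $w\in(0,1)^n$ and $W=\max\{1,\|w\|_1\}$. In the Treap with priorities~\eqref{eq:pri}, every item $x$ satisfies
\[
\E[\depth(x)]\le 1+2W\log_2\frac{W}{w_x^4}.
\]
In particular, $\E[\depth(x)]=O(1+\log_2(1/w_x))$ whenever $\|w\|_1=O(1)$.
\end{theorem}

The additive constant matters only when $w_x$ is close to $1$. It is implicit in the statement of \citet{CCSC}, since a depth is never less than one.

\paragraph{Proof Plan.}
We compare each ancestor probability with the growth of a sum of squares in~\eqref{eq:key}, and then take logarithms and add. Tiers may be arbitrary integers, including negative ones.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round each score $w_z$ down to $r_z=2^{-2^{\tau_z+1}}$. By the definitions of $\tau_z$ and $r_z$,
\begin{equation}\label{eq:round}
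w_z^2\le r_z\le w_z,\qquad\text{and}\qquad r_z\le r_y^2\ \text{ whenever }\tau_z>\tau_y.
\end{equation}
For $y\ge x$, let $Q_y=r_x^2+\dots+r_y^2$, and let $a_y$ be the probability that $y$ is an ancestor of $x$. We claim that for every $y>x$,
\begin{equation}\label{eq:key}
1+\frac{a_y}{W}\le\frac{Q_y}{Q_{y-1}}.
\end{equation}
This is clear if $a_y=0$. Otherwise, Observation~\ref{obs:anc} shows that $\tau_y$ is the smallest tier in $[x,y]$, and that $a_y=1/k$, where $k$ is the number of items of $[x,y]$ in that tier. These $k$ items have $r_z=r_y$, and by~\eqref{eq:round} the other items of $[x,y]$ have $r_z^2\le w_zr_y^2$. Hence
\[
Q_{y-1}\le(k-1+W)\,r_y^2\le kW\,r_y^2,
\]
which gives~\eqref{eq:key} because $Q_y=Q_{y-1}+r_y^2$.

Since $u\le\log_2(1+u)$ on $[0,1]$, while $Q_n\le W$ and $Q_x\ge w_x^4$, we obtain
\[
\sum_{y>x}a_y\le W\sum_{y>x}\log_2\frac{Q_y}{Q_{y-1}}
=W\log_2\frac{Q_n}{Q_x}\le W\log_2\frac{W}{w_x^4}.
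\]
The items $y<x$ are symmetric, and $x$ itself contributes $1$.
\end{proof}

\subsection{Static Optimality and Robustness Guarantees}\label{sec:static}

The two applications to static BSTs in \citet{CCSC} now come with explicit constants. Consider $m$ accesses to $n\ge2$ items, with relative frequencies $p_x>0$, and a predicted distribution with $q_x>0$. An access costs the depth of its item. Write $\Ent(p)=\sum_xp_x\log_2(1/p_x)$ and $\KL(p,q)=\sum_xp_x\log_2(p_x/q_x)$.

\begin{corollary}
With scores $w=q$, the expected total cost is at most $m\,(1+8\,\Ent(p)+8\,\KL(p,q))$. For $q=p$, this is within a constant factor of the cost of the best static BST.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $W=1$, multiply by $mp_x$, and sum over $x$. For the second claim, every BST has $\sum_x3^{-\depth(x)}\le\sum_{d\ge1}2^{d-1}3^{-d}=1$. By Gibbs' inequality its cost is at least $m\,\Ent(p)/\log_23$, the classical bound of \citet{Mehlhorn}. Its cost is also at least $m$.
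\end{proof}

\subsection{High-Probability Guarantees}\label{sec:tail}

The product of the left-hand sides of~\eqref{eq:key} bounds an exponential moment. To see this we use the theorem of \citet{Renyi} on records: if $X_1,\dots,X_N$ are i.i.d.\ with a continuous distribution, then the events $\{X_j=\max_{i\le j}X_i\}$, $j\in[N]$, are mutually independent.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for every $s\ge0$,
\[
\Pr\Big[\depth(x)\ge1+2W\Big(\log_2\frac{W}{w_x^4}+s\Big)\Big]\le2^{-s}.
\]
\end{corollary}
\begin{proof}
Let $L$ and $R$ count the ancestors of $x$ that are smaller and larger than $x$. An item $y>x$ with $a_y>0$ is an ancestor exactly when $\delta_y$ is a record among the offsets of its tier in $[x,n]$, read from left to right. Different tiers use different offsets, so all these events are independent. Using $2^{1/W}-1\le1/W$ and~\eqref{eq:key},
\[
\E\big[2^{R/W}\big]=\prod_{y>x}\big(1+a_y(2^{1/W}-1)\big)\le\frac{Q_n}{Q_x}\le\frac{W}{w_x^4}.
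\]
The same bound holds for $L$, so $\E[2^{(L+R)/(2W)}]\le W/w_x^4$ by convexity. Since $\depth(x)=1+L+R$, Markov's inequality finishes the proof.
\end{proof}

\section{Learning-Augmented B-Trees}\label{sec:btree}

\citet[Theorem~3.1]{CCSC} extend their theorem to external memory, using the tiers $\tau_x=\lfloor\log_2\log_B(1/w_x)\rfloor$ and the B-Treaps of \citet{Golovin}. For depth alone, the proof above and the folklore grouping of levels suffice. Here a B-Tree is a search tree with at most $B-1$ items and $B$ children per node, whose leaves may lie at different depths.

\begin{corollary}
Let $w$ and $W$ be as in Theorem~\ref{thm:main}, and let $B\ge2$ be an integer. The Treap with these tiers can be grouped into a B-Tree in which each item $x$ has expected depth at most $1+4W\log_B(W/w_x^4)$.
\end{corollary}
\begin{proof}
The rounded scores $r_z=B^{-2^{\tau_z+1}}$ satisfy~\eqref{eq:round}, so the proof of Theorem~\ref{thm:main} applies unchanged. Cut the Treap after every $h=\lfloor\log_2B\rfloor\ge\frac12\log_2B$ levels, and make each connected piece a node. A piece has at most $2^h-1$ items and $2^h\le B$ children. Item $x$ lies at depth $1+\lfloor(\depth(x)-1)/h\rfloor$ in the new tree, and taking expectations gives the bound.
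\end{proof}

\paragraph{Remark.}
This grouping is static and does not guarantee that nodes are well filled. The update costs stated by \citet{CCSC} in their Corollary~2.7 and Theorem~3.1, and their dynamic results, are separate from the depth theorem and are not addressed here.

\begin{thebibliography}{11}

\bibitem[Bent et~al.(1985)]{BST}
S.~W. Bent, D.~D. Sleator, and R.~E. Tarjan.
Biased search trees.
\emph{SIAM Journal on Computing}, 14(3):545--568, 1985.

\bibitem[Chen et~al.(2025)]{CCSC}
J.~Chen, X.~Cao, A.~Stepin, and L.~Chen.
On the power of learning-augmented search trees.
In \emph{ICML}, PMLR 267, pp.~7739--7762, 2025. arXiv:2211.09251 (first posted 2022).

\bibitem[Gila et~al.(2023)]{GGT}
O.~Gila, M.~T. Goodrich, and R.~E. Tarjan.
Zip-zip trees: Making zip trees more balanced, biased, compact, or persistent.
In \emph{WADS}, pp.~474--492, 2023.

\bibitem[Golovin(2009)]{Golovin}
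D.~Golovin.
B-treaps: A uniquely represented alternative to B-trees.
In \emph{ICALP}, pp.~487--499, 2009.

\bibitem[Goyal et~al.(2025)]{GSZ}
P.~Goyal, V.~Sridhar, and W.~Zheng.
Privacy-preserving learning-augmented data structures.
arXiv:2510.00165, 2025.

\bibitem[Kraska et~al.(2018)]{Kraska}
T.~Kraska, A.~Beutel, E.~H. Chi, J.~Dean, and N.~Polyzotis.
The case for learned index structures.
In \emph{SIGMOD}, pp.~489--504, 2018.

\bibitem[Lin et~al.(2022)]{LLW}
H.~Lin, T.~Luo, and D.~Woodruff.
Learning augmented binary search trees.
In \emph{ICML}, pp.~13431--13440, 2022.

\bibitem[Mehlhorn(1975)]{Mehlhorn}
K.~Mehlhorn.
Nearly optimal binary search trees.
\emph{Acta Informatica}, 5(4):287--295, 1975.

\bibitem[R\'enyi(1962)]{Renyi}
A.~R\'enyi.
Th\'eorie des \'el\'ements saillants d'une suite d'observations.
\emph{Ann. Fac. Sci. Univ. Clermont-Ferrand}, 8:7--13, 1962.

\bibitem[Seidel and Aragon(1996)]{SA}
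R.~Seidel and C.~R. Aragon.
Randomized search trees.
\emph{Algorithmica}, 16:464--497, 1996. Preliminary version in \emph{FOCS} 1989.

\bibitem[Zeynali et~al.(2024)]{ZKH}
A.~Zeynali, S.~Kamali, and M.~Hajiesmaili.
Robust learning-augmented dictionaries.
In \emph{ICML}, pp.~58470--58483, 2024.

\end{thebibliography}

\end{document}
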